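# THE NUMBER OF COST EVALUATIONS REQUIRED FOR MULTIPRODUCT NETWORK ASSIGNMENT WITH MONOTONE COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the freight assignment model of Guélat, Florian and Crainic, the average costs are black boxes and the marginal costs are obtained by numerical differentiation. With $N$ flow variables this may take order $N^2$ cost evaluations. We ask how many are really needed, counting in exact real arithmetic. Suppose that the average costs are positive polynomials of fixed degree with nonnegative coefficients. Then a randomized procedure finds all the marginal costs to relative error $\varepsilon$ from $N/\varepsilon^2$ evaluations, up to logarithmic factors. If the total cost is also convex, a flow within a factor $1+\varepsilon$ of the optimum can be found from $N(1+\Lambda)/\varepsilon^2$ evaluations, where $e^\Lambda$ bounds the number of routes of an origin/destination pair. This count omits logarithmic factors, including those in a given bound on the quality of the starting flow. For $\varepsilon\le1/1500$, even with affine costs on two links, deterministic methods need order $N^2$ evaluations, and randomized methods need order $\min(N^2,N/\varepsilon^2)$ up to a logarithm.

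**Key words:** multicommodity flows, marginal costs, numerical differentiation, randomized algorithms, query complexity.

## 1.0 Introduction

A system optimal assignment is computed from marginal costs, but a planner specifies average costs. Guélat, Florian and Crainic (1987) bridge this gap in their multimode multiproduct model by differentiating the user's functions numerically. As the Jacobian may be full, they introduce four assumptions that confine interactions to a single transfer or to parallel links. The products on a link still interact, so the work remains quadratic in their number. On the Brazilian network, marginal costs and the gap took about 80% of each iteration. The authors regard this as the price of letting the user enter cost functions directly. The question studied here is how much of that price is unavoidable.

The classical remedies need more than a black box. Reverse differentiation (Baur and Strassen, 1983) uses the program that computes the costs, and grouping of columns (Curtis, Powell and Reid, 1974) uses a known sparsity pattern. Random-direction methods (Nesterov and Spokoiny, 2017) need only values of the total cost. However, each value takes $N$ evaluations and their guarantees carry a factor of the dimension, which again gives order $N^2$.

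The obstacle is that a marginal cost involves a column of the Jacobian, whereas an evaluation gives information on a row. The absence of a transpose has been studied in linear algebra, where general lower bounds are severe (Boullé et al., 2024; Dereziński, Epperly and Meyer, 2026). For finite sums, Woodworth and Srebro (2016) separate randomized from deterministic methods, but their oracle supplies whole gradients. The exponential weights method of Vu, Antonakopoulos and Mertikopoulos (2022) solves traffic assignment with noisy costs. It is handed an estimate of the gradient, and its error bounds are additive.

We exploit the fact that congestion makes the Jacobian nonnegative. For positive nondecreasing costs, all $N$ marginal costs can be estimated with a nearly linear number of directional derivatives of single cost functions, with no sparsity assumption (Theorem 1). If the total cost is convex and the marginal costs are monotone with polynomial growth, these estimates suffice to solve the assignment problem. For a fixed network and fixed accuracy, the count is then nearly linear in the number of products, apart from logarithms of a bound on the quality of the starting flow (Theorem 2). Randomization is indispensable (Theorem 3), and the factor $\varepsilon^{-2}$ is necessary until the count reaches $N^2$, up to logarithms (Theorem 4). We know of no earlier subquadratic bound for this problem.

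Several tools are borrowed. Estimating a sum from the smallest points of a Poisson process, and counting list changes under a random order, are ideas of Cohen (1997). Sampling by bisection is used with cut queries by Rubinstein, Schramm and Weinberg (2018). The solution algorithm uses gradients at a running average (Cutkosky, 2019), a floor on the weights (Herbster and Warmuth, 1998), and the limited multiplicative growth familiar from positive linear programming (Luby and Nisan, 1993; Young, 2001).

Section 2 states the model and Section 3 estimates the marginal costs. The solution algorithm is given in Section 4 and analyzed in Section 5. Section 6 contains the lower bounds.

## 2.0 The Model and the Cost Functions

There is one flow variable for each product on each link or transfer. We number these variables $1,\dots,N$, so that $N=n_p(n_A+n_T)\ge2$ in the notation of Guélat et al. Inequalities between vectors are componentwise.

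A *commodity* $q$ consists of a product, a subset of modes, an origin and a destination. It has demand $g_q>0$ and a finite nonempty set $K_q$ of routes. Route $k$ has a nonzero incidence vector $a_k\ge0$. Given route proportions $h=(h^q)$, each $h^q$ being a probability vector on $K_q$, the flow is

$$v(h)=\sum_q g_q\sum_{k\in K_q}h^q(k)\,a_k .$$

Let $\Omega$ be the set of these flows. With average costs $s_i$, the problem is to minimize $F(v)=\sum_i v_is_i(v)$ over $\Omega$. Its optimal value is $F^*$. The marginal costs $c=\nabla F$ are

$$c_j(v)=s_j(v)+\sum_i J_{ij},\qquad J_{ij}=v_i\,\frac{\partial s_i}{\partial v_j}(v). \qquad [1]$$

We use three hypotheses.

**(H1)** Each $s_i$ is positive, continuously differentiable and nondecreasing in every variable on $\mathbb R_+^N$.

**(H2)** $F$ is convex on $\Omega$.

**(H3)** For a known integer $d\ge1$, the inequalities $0\le v\le\lambda v'$ and $\lambda\ge1$ imply $c(v)\le\lambda^dc(v')$.

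Polynomials of degree at most $d$ with nonnegative coefficients and positive constant term satisfy (H1) and (H3), whichever variables they involve. So do the functions $\sum_r\alpha_r(\beta_r+v_i)^{z(r)}$ of Guélat et al., for $0\le z(r)\le d$. Under (H3),

$$F(v)=\int_0^1c(\lambda v)\cdot v\,d\lambda\ \ge\ \frac{c(v)\cdot v}{d+1}. \qquad [2]$$

The network and the demands are known, but the cost functions are not. An *evaluation* returns $s_i(v)$ for one chosen $i$ and $v\ge0$. A *probe* returns $s_i(v)$ and $\nabla s_i(v)\cdot u$ for one chosen $i$ and $v,u\ge0$. Arithmetic is exact. For polynomials of degree at most $d$, a probe is obtained by interpolation from the $d+1$ evaluations at $v,v+u,\dots,v+du$. For other functions it idealizes one numerical differentiation. Computing [1] term by term takes $N^2$ probes.

Let $\bar h$ split each commodity equally among its routes. We put $\Lambda=\max_q\ln|K_q|$, and we suppose that a number $\Gamma\ge F(v(\bar h))/F^*$ is given. Only its logarithm will matter.

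## 3.0 The Computation of the Marginal Costs

Fix $v\ge0$ and an integer $b\ge3$. By (H1), every $J_{ij}$ is nonnegative and may be regarded as the rate of a Poisson process. The following procedure finds the first $b$ points in each column of $J$ without reading most of its entries.

**Algorithm M**

*Step 0 - Initialization.* For each $j$, obtain $s_j(v)$ and let $L_j$ be the first $b$ points of an independent Poisson process of rate $s_j(v)$. Throughout, $\theta_j=\max L_j$. Arrange $1,\dots,N$ as the leaves of a balanced binary tree.

*Step 1 - Scan of the rows.* Treat the indices $i$ in uniformly random order, as follows.

- For a tree node $U$, let $\mu(U)$ be the sum of $J_{ij}\theta_j$ over the leaves $j$ below $U$. This number is obtained from one probe of $s_i$.
- Place at the root a Poisson number of tokens, with mean $\mu(\text{root})$.
- At each inner node that holds tokens, probe one child and obtain the value of the other by subtraction. Send each token independently to a child with probability proportional to $\mu$.
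- Turn each token that reaches leaf $j$ into an independent uniform point of $(0,\theta_j)$. When all tokens are placed, replace each $L_j$ by the $b$ smallest of its old and new points.

*Step 2 - Estimates.* Return $\hat c_j=(b-1)/\theta_j$ for all $j$.

**Lemma 1:** Under (H1), $\hat c_j=c_j(v)X_j$, where the $X_j$ are independent and each has the law of $(b-1)/Y$, with $Y$ a Gamma variable of shape $b$ and rate 1. In particular, $\mathbb EX_j=1$ and $\operatorname{Var}X_j=1/(b-2)$.

**Proof:** Take independent Poisson processes $P_{0j}$ of rate $s_j(v)$ and $P_{ij}$ of rate $J_{ij}$. By Poisson splitting, the new points created for row $i$ have the same conditional joint law as the sets $P_{ij}\cap(0,\theta_j)$. Points above $\theta_j$ could not enter $L_j$ anyway.

We may therefore identify $L_j$, at all times, with the first $b$ points of the union of $P_{0j}$ and the processes $P_{ij}$ already treated. By [1], the final unions are independent Poisson processes with rates $c_j(v)$. Hence the $c_j(v)\theta_j$ are independent copies of $Y$. The moments follow from $\mathbb EY^{-1}=1/(b-1)$ and $\mathbb EY^{-2}=1/((b-1)(b-2))$. ∎

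**Lemma 2:** Under (H1), the expected number of probes is at most $2N+Nb(1+\ln N)\lceil\log_2N\rceil$.

**Proof:** Step 0 and the roots take $2N$ probes. A row takes at most $\lceil\log_2N\rceil$ further probes for each leaf that receives a token, however many tokens that leaf receives.

Leaf $j$ receives a token from the $t$-th row exactly when this row owns one of the first $b$ points of the union formed up to and including that row. Condition on all the processes and on the unordered set of the first $t$ rows. At most $b$ of these rows own such a point, and each is equally likely to be the last. The probability is thus at most $b/t$. Summing over $t$ and $j$ proves the bound. ∎

The Chernoff bound for $Y$ shows that $b=O(\varepsilon^{-2}\log N)$ puts all the $X_j$ in $[1-\varepsilon,1+\varepsilon]$ with probability at least $9/10$. Stopping the procedure at ten times the bound of Lemma 2 gives the following result.

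**Theorem 1:** Assume (H1). For any $v\ge0$ and $0<\varepsilon<1$, $O(N\varepsilon^{-2}\log^3N)$ probes suffice to estimate all the marginal costs at $v$ within factors $1\pm\varepsilon$, with probability at least $4/5$.

The saving comes from treating all the columns at the same flow. A single marginal cost already requires order $N$ probes in the worst case, since one unknown row may dominate its column. For this reason the next algorithm moves all the products together, unlike the Gauss-Seidel scheme of Guélat et al.

## 4.0 A Solution Algorithm

Calling Theorem 1 at every iteration would multiply $\varepsilon^{-2}$ by the number of iterations. We use coarse estimates instead and let their errors average out. The difficulty is to obtain a relative error when no bound on the cost of a bad route is available.

Each commodity therefore keeps route weights $\pi$ of total mass *at most* one. The missing mass stays on the current route proportions. A commodity can thus abandon an expensive route at once without suddenly loading another.

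For vectors indexed by $K_q$, write $\langle\pi,\ell\rangle=\sum_k\pi(k)\ell(k)$ and $|\pi|=\sum_k\pi(k)$. Given $0<\varepsilon<1$, set

$$\eta=\frac{\varepsilon}{1280(d+1)^3},\qquad R=\Big\lceil(2d+1)\ln\frac{20\Gamma}{\varepsilon}\Big\rceil,\qquad \omega=\Big(\frac d{d+1}\Big)^R,$$

$$\Lambda'=\Lambda+1+\ln\frac2{\eta^2\omega},\qquad T=\lceil\Lambda'/\eta^2\rceil,\qquad b=\lceil6\ln(20NRT)\rceil,\qquad \varphi=\eta^2\omega\,\bar h .$$

The superscript $q$ is omitted below. Each commodity has its own $h,w,\pi,M$ and $\tau$.

**Algorithm B**

*Step 0 - Initialization.* Set $h=\bar h$.

*Step 1 - Phase (carried out $R$ times).* Set $h_0=h$, $\pi_1=\varphi$ and $\tau_0=0$. For $t=1,\dots,T$, carry out 1a to 1c. Then set $h=h_T$.

1a. *Move.* For each commodity,
$$w_t=\pi_t+(1-|\pi_t|)h_{t-1},\qquad h_t=h_{t-1}+\frac{w_t-h_{t-1}}{dT+t}.$$

1b. *Estimate.* Run Algorithm M at $v_t=v(h_t)$ to obtain $\hat c_t$.

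1c. *Reweight.* For each commodity,
$$\hat\ell_t(k)=\hat c_t\cdot a_k,\qquad M_t=\langle h_{t-1},\hat\ell_t\rangle,\qquad \tau_t=\max(\tau_{t-1},M_t/\eta),$$
$$z_t(k)=\frac{M_t-\hat\ell_t(k)}{\tau_t},\qquad \tilde\pi_t=\pi_te^{z_t}+\varphi,\qquad \pi_{t+1}=\frac{\tilde\pi_t}{\max(1,|\tilde\pi_t|)} .$$

*Step 2 - Termination.* Return $v(h)$.

Routes need not be enumerated. Let $K_q$ consist of the walks of at most $H$ links that respect the mode and transfer rules, so that $\Lambda=O(H\log n_A)$. Then $\pi_t(k)$ is a sum of at most $t$ terms of the form $\alpha e^{-\beta\cdot a_k}$. The mass and the flows of each term are found by a recursion on the last link and the number of links, in the manner of logit loading (Dial, 1971). Only the flows induced by each $h^q$ are stored. The route computations thus take polynomially many operations. The choice $H=n_A$ loses no optimal value, because removing a cycle between two uses of a link cannot increase $F$.

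## 5.0 Convergence Analysis of the Algorithm

Hypotheses (H1)-(H3) hold in this section. Lemmas 3 to 5 concern one phase. Note that $z_t\le\eta\le1/4$, and that

$$Y_t:=(dT+t)h_t=dT\,h_0+w_1+\dots+w_t . \qquad [3]$$

In particular $h_T\ge\frac d{d+1}h_0$. Every phase therefore starts with $h_0\ge\omega\bar h$, so that $\varphi\le\eta^2h_0$.

**Lemma 3:** For each commodity, $h_t\le(1+1/d)h_T$ for $0\le t\le T$, and $h_t\le(1+2\eta)h_{t-1}$ for $1\le t\le T$.

**Proof:** The first assertion follows from $Y_t\le Y_T$.

For the second, we show by induction that $\pi_t\le2\eta Y_{t-1}$. This holds for $\pi_1=\varphi$. If it holds at $t$, then $Y_t\ge Y_{t-1}+\pi_t\ge(1+\frac1{2\eta})\pi_t$. Hence

$$\pi_{t+1}\le e^\eta\pi_t+\varphi\le\Big(\frac{2\eta e^\eta}{1+2\eta}+\eta^2\Big)Y_t\le2\eta Y_t,$$

where we used $e^\eta\le1+\eta+\eta^2$ and $\eta\le1/4$. Since $w_t\le\pi_t+h_{t-1}$, we obtain $Y_t\le(1+2\eta)Y_{t-1}+h_{t-1}\le(1+2\eta)(dT+t)h_{t-1}$. ∎

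**Lemma 4:** Suppose that the estimates used in a phase satisfy $0<\hat c_t\le3c(v_t)$. Then, for every $v^*\in\Omega$,

$$\sum_{t=1}^T\hat c_t\cdot\big(v(w_t)-v^*\big)\le32(d+1)^3\eta\,T\,F(v_T).$$

**Proof:** Fix a commodity. Put

$$\ell_t(k)=c(v_t)\cdot a_k,\qquad m_t=\langle\pi_t,\ell_t\rangle,\qquad B=\langle h_T,\ell_T\rangle .$$

Lemma 3 and (H3) give $\ell_t\le(1+1/d)^d\ell_T\le3\ell_T$. They also give $\langle h_s,\ell_t\rangle\le(1+1/d)^{d+1}B\le4B$ for all $s,t$. Using [3] and $\pi_t\le w_t$ for the last bound, we get

$$M_t\le12B,\qquad \tau_T\le12B/\eta,\qquad \langle\varphi,\ell_t\rangle\le4\eta^2B,\qquad \sum_tm_t\le3(d+1)TB. \qquad [4]$$

Let $r_t=M_t-\hat\ell_t=\tau_tz_t$, and fix a route $k$. The definition of $w_t$ gives

$$\langle w_t,\hat\ell_t\rangle-\hat\ell_t(k)=r_t(k)-\langle\pi_t,r_t\rangle. \qquad [5]$$

We bound the sum of [5] by means of the potential $\Psi_t=|\pi_t|-\ln\pi_t(k)$. The divisor $Z_t=\max(1,|\tilde\pi_t|)$ is at most $e^\eta+\eta^2\le2$. Thus $\pi_t\ge\varphi/2$ and $0\le\Psi_t\le\Lambda'$. Moreover,

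$$z_t(k)\le\ln\pi_{t+1}(k)-\ln\pi_t(k)+\ln Z_t,$$

$$\ln Z_t\le Z_t-1=|\tilde\pi_t|-|\pi_{t+1}|\le|\pi_t|-|\pi_{t+1}|+\langle\pi_t,e^{z_t}-1\rangle+\eta^2 .$$

Combine these inequalities, multiply by $\tau_t$, and use $e^z-1\le z+z(e^z-1)$. The result is

$$r_t(k)-\langle\pi_t,r_t\rangle\le\tau_t(\Psi_t-\Psi_{t+1})+\tau_t\eta^2+\langle\pi_t,r_t(e^{z_t}-1)\rangle. \qquad [6]$$

Since $\tau_t$ is nondecreasing, summation by parts shows that the first two terms on the right contribute at most

$$\tau_T(\Lambda'+T\eta^2)\le24\eta TB .$$

For the third term, $z_t\le\eta$ and $\hat\ell_t\le3\ell_t$ give

$$r_t(e^{z_t}-1)\le M_t(e^\eta-1)+\hat\ell_t(e^\eta-e^{z_t})\le24\eta B+3\ell_t(e^\eta-e^{z_t}).$$

Now $\pi_te^{z_t}\ge\pi_{t+1}-\varphi$. For $t<T$, Lemma 3 and (H3) also give

$$\langle\pi_{t+1},\ell_t\rangle\ge(1+2\eta)^{-d}m_{t+1}\ge(1-2d\eta)m_{t+1}.$$

The following sum therefore nearly telescopes:

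$$\sum_t\langle\pi_t,\ell_t(e^\eta-e^{z_t})\rangle\le m_1+2(d+1)\eta\sum_tm_t+\sum_t\langle\varphi,\ell_t\rangle\le\big(2+6(d+1)^2\big)\eta TB .$$

The last step uses [4] and $\pi_1=\varphi$. Altogether, the sum of [5] over $t$ is at most

$$\big(54+18(d+1)^2\big)\eta TB\le32(d+1)^2\eta TB .$$

Average over $k$ with route proportions that induce $v^*$, multiply by $g_q$, and add over the commodities. The lemma follows because $\sum_qg_qB^q=c(v_T)\cdot v_T\le(d+1)F(v_T)$ by [2]. ∎

**Lemma 5:** Suppose in addition that each $\hat c_t$ has conditional mean $c(v_t)$ given the earlier estimates. With $\delta=32(d+1)^3\eta=\varepsilon/40$,

$$(d+1-\delta)\,\mathbb EF(v_T)\le d\,\mathbb EF(v_0)+F^*.$$

**Proof:** Let $v^*$ be optimal and put $n_t=dT+t$. By [3], $n_{t-1}(v_t-v_{t-1})=v(w_t)-v_t$. Two applications of convexity give

$$n_tF(v_t)-n_{t-1}F(v_{t-1})\le F(v_t)+c(v_t)\cdot\big(v(w_t)-v_t\big)\le F^*+c(v_t)\cdot\big(v(w_t)-v^*\big).$$

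Both $w_t$ and $v_t$ are determined before $\hat c_t$ is drawn. We may therefore replace $c(v_t)$ by $\hat c_t$ in the expectation of the last term. Sum over $t$, apply Lemma 4, and divide by $T$. ∎

**Theorem 2:** Assume (H1)-(H3), let $0<\varepsilon<1$, and put $L=\ln(2\Gamma/\varepsilon)$. With probability at least $4/5$, Algorithm B returns $v\in\Omega$ with $F(v)\le(1+\varepsilon)F^*$ after

$$O\Big(\frac{N(\Lambda+L)}{\varepsilon^2}\;L\,\log^2N\,\log\frac{N(\Lambda+L)}\varepsilon\Big)$$

probes. The implied constant is polynomial in $d$. For polynomial costs of degree at most $d$, the same bound holds for evaluations.

**Proof:** Consider an ideal run, in which each factor $X$ of Lemma 1 is replaced by $\min(X,2)/\kappa$, where $\kappa=\mathbb E\min(X,2)$. Since $(x-2)_+\le(x-1)^2/4$ and $\operatorname{Var}X\le1$, we have $\kappa\ge3/4$. The ideal estimates are thus unbiased and at most $3c(v_t)$, so Lemma 5 applies to every phase.

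By Lemma 5, each phase multiplies the upper bound on $\mathbb EF-F^*/(1-\delta)$ by $d/(d+1-\delta)\le1-1/(2d+1)$. The ideal output therefore satisfies

$$\mathbb EF\le\frac{F^*}{1-\delta}+e^{-R/(2d+1)}\Gamma F^*\le\Big(1+\frac\varepsilon{10}\Big)F^*.$$

By Markov's inequality applied to $F-F^*\ge0$, the ideal run fails with probability at most $1/10$.

Multiplying all the estimates by one positive constant does not change the weights or the flows. The real and ideal runs therefore have the same flows unless one of the $NRT$ factors $X$ exceeds 2. The Chernoff bound gives

$$\Pr(X>2)\le\Pr(Y\le b/2)\le(\sqrt e/2)^b\le e^{-b/6},$$

so this happens with probability at most $1/20$.

Finally, the expected number of probes is $O(RTNb\log^2N)$ by Lemma 2. Twenty times this bound is exceeded with probability at most $1/20$. Substituting the parameters gives the stated count. ∎

## 6.0 Lower Bounds

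We use two nodes joined by two links of different modes, with $2n$ products, so that $N=4n$. Of these products, $m\le n$ are *captive*: each has unit demand and may use only link 1. Another $n$ are *free*: each has unit demand and may use either link. The remaining products have no demand and constant positive costs.

On link 2 every average cost is $5/(2n)$. Let $x\in\mathbb R^m_+$ and $y\in\mathbb R_+^n$ be the captive and free flows on link 1, with coordinate means $\bar x$ and $\bar y$. Given an $m\times n$ matrix $G$ and a number $0<D\le1/2$, the average costs of captive product $i$ and free product $j$ on link 1 are, respectively,

$$\frac1m\Big(1+x_i+\frac{\bar x}2+\frac1n\sum_j(1+G_{ij})y_j\Big),\qquad \frac1n\Big(1+Dy_j+\frac{\bar y}2\Big).$$

Call the instance *admissible* if $|G_{ij}|\le1$ for all $i,j$ and the spectral norm satisfies $\|G\|^2\le4Dmn$. The costs are then affine with nonnegative coefficients. The quadratic part of $F$ is

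$$\frac{(\bar x+\bar y)^2}2+\frac{\|x\|^2}m+\frac{D\|y\|^2}n+\frac{x^TGy}{mn}\ \ge0,$$

so $F$ is convex everywhere. Thus (H1)-(H3) hold with $d=1$. The four locality assumptions of Guélat et al. also hold, since each cost depends only on the flows of its own link.

Let $S$ be the vector of column sums of $G$. On $\Omega$ we have $x=\mathbf 1$, $y\in[0,1]^n$ and

$$F=\frac{39}8+\frac{(\bar y-1/2)^2}2+\frac{D\|y\|^2}n+\frac{S\cdot y}{mn}.$$

For admissible instances, $3<F^*\le5$, and one may take $\Lambda=\ln2$ and $\Gamma=2$. Put $y'=2y-\mathbf 1$. For any $\zeta\in\{-1,1\}^n$ with mean $\bar\zeta$, comparing $y$ with $(\mathbf 1-\zeta)/2$ gives

$$F(y)-F^*\ge\frac{S\cdot y'+S\cdot\zeta}{2mn}-D-\frac{\bar\zeta^2}8. \qquad [7]$$

At the flow $v(\bar h)$, the marginal cost of free product $j$ on link 1 is

$$c_j=\frac1n\Big(\frac52+D+\frac{S_j}m\Big). \qquad [8]$$

An evaluation reveals at most one inner product of a row $G_i$ with a chosen vector. A probe is worth at most two evaluations. Everything other than $G$ may be disclosed to the algorithm.

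**Theorem 3:** Let $n$ be sufficiently large and $\varepsilon=1/1500$. No deterministic algorithm making at most $n^2/100$ evaluations finds a flow with $F\le(1+\varepsilon)F^*$ on every admissible instance. Nor can it always estimate the marginal costs at $v(\bar h)$ within factors $1\pm\varepsilon$.

**Proof:** Take $m=n$ and $D=1/256$. Every matrix with $|G_{ij}|\le1/8$ is then admissible. Run the algorithm with $G=0$, and let $V_i$ be the span of the vectors used to query row $i$. At least $n/2$ rows have $\dim V_i\le n/50$. Call these rows *light*.

For an $r$-dimensional subspace $V\subseteq\mathbb R^n$, there are at most $\sum_{l\le r}\binom nl$ sets of the form $\{j:a_j>0\}$ with $a\in V$ (Sauer, 1972; Dudley, 1978). For a light row this number is at most $2^{0.15n}$.

If a sign vector $\zeta$ satisfies $\|\zeta-a\|_1<n/4$, its positive set differs from that of $a$ in fewer than $n/4$ places. A Hamming ball of this radius has at most $2^{0.82n}$ elements. A uniformly random $\zeta$ is therefore at $\ell_1$ distance less than $n/4$ from a given light $V_i$ with probability at most $2^{-0.03n}$. By a union bound and Chebyshev's inequality, some $\zeta$ has $|\bar\zeta|\le n^{-1/3}$ and is at distance at least $n/4$ from every light $V_i$.

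By linear programming duality, each light row has a vector $\gamma_i\perp V_i$ with $\|\gamma_i\|_\infty\le1$ and $\gamma_i\cdot\zeta\ge n/4$. Set $G_i=\gamma_i/8$ for the light rows and $G_i=0$ for the others. Then $S\cdot\zeta\ge n^2/64$, and the algorithm receives the same answers for $G$, $-G$ and $0$.

Let $y$ be its output. Replacing $(G,\zeta)$ by $(-G,-\zeta)$ if necessary, we may assume that $S\cdot y'\ge0$. By [7],

$$F(y)-F^*\ge\frac1{128}-\frac1{256}-o(1)>\frac1{300}\ge\varepsilon F^*.$$

Also, some $j$ has $|S_j|\ge n/64$. By [8], the values of $c_j$ for $G$ and $-G$ differ by a factor greater than $1.01$, so no single estimate serves both. ∎

**Theorem 4:** Let $n$ be sufficiently large and $0<\varepsilon\le1/(78\sqrt{\ln n})$. Put

$$m=\min\Big(n,\Big\lfloor\frac1{78^2\,\varepsilon^2\ln n}\Big\rfloor\Big).$$

A randomized algorithm that performs either task of Theorem 3 to accuracy $\varepsilon$, with probability at least $2/3$ on every admissible instance, must make more than $mn/400$ evaluations in the worst case.

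**Proof:** Put $\sigma=1/(3\sqrt{\ln n})$, $\rho=\sigma/\sqrt m$ and $D=3\rho^2$. Then $\rho\ge26\varepsilon$. Give $G$ independent $N(0,\sigma^2)$ entries, and let $\zeta=\operatorname{sign}S$. With probability $1-o(1)$, uniformly in $m$,

$$\max|G_{ij}|\le1,\qquad\|G\|\le3\sigma\sqrt n,\qquad S\cdot\zeta\ge\tfrac34\rho mn,\qquad|\bar\zeta|\le n^{-1/3}. \qquad [9]$$

The first bound is a union bound. The second follows from $\Pr(\|G\|>\sigma(\sqrt m+\sqrt n+t))\le e^{-t^2/2}$ (Davidson and Szarek, 2001). The last two follow from Chebyshev's inequality, since the $S_j/(\rho m)$ are independent standard Gaussians and $\sqrt{2/\pi}>3/4$. Under [9] the instance is admissible.

Consider any algorithm that makes at most $Q=mn/400$ evaluations and outputs $y'\in[-1,1]^n$. Fix its random bits, and orthogonalize the successive queries to each row. Each informative evaluation then reveals a fresh $N(0,\sigma^2)$ coefficient of a row, along a unit vector determined by the past.

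The conditional mean $\hat S$ of $S$, given the answers, is the sum of these coefficients times their unit vectors. The terms are martingale differences, so $\mathbb E\|\hat S\|^2\le\sigma^2Q$. Given the answers, $S-\hat S$ is a centered Gaussian vector with covariance at most $\sigma^2mI$. Hence

$$\mathbb E|S\cdot y'|\le\sigma\sqrt{Qn}+\sigma\sqrt{mn}=\rho mn\Big(\frac1{20}+\frac1{\sqrt n}\Big).$$

By Markov's inequality, with probability at least $4/5-o(1)$, both [9] and

$$|S\cdot y'|<\rho mn/4 \qquad [10]$$

hold.

For the assignment problem, [7] then gives

$$F(y)-F^*\ge\frac\rho4-3\rho^2-\frac{n^{-2/3}}8>\frac\rho5>\varepsilon F^*,$$

since $\sigma/\sqrt n\le\rho\le\sigma$. This contradicts the assumed probability of success.

For the marginal costs, [8] shows that successful estimates determine each $S_j/m$ to within $4\varepsilon$. Let $y'_j$ be minus the sign of the estimate of $S_j$. Under [9],

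$$S\cdot y'\le-\|S\|_1+8\varepsilon mn\le-\Big(\frac34-\frac8{26}\Big)\rho mn<-\frac{\rho mn}4 .$$

This violates [10], and we reach the same contradiction. ∎

**Corollary 1:** Consider positive affine costs with nonnegative coefficients and $F$ convex. Suppose that $\Gamma$ and the number of routes per commodity are at most $N^C$, for a fixed $C\ge1$. For $0<\varepsilon\le1/1500$, the worst-case number of evaluations needed to find a flow with $F\le(1+\varepsilon)F^*$ is

- $\Theta(N^2)$ for deterministic algorithms;
- $\min(N^2,N/\varepsilon^2)$, up to powers of $\log N$, for randomized algorithms with success probability $2/3$.

**Proof:** Affine costs are completely determined by $N(N+1)$ evaluations. Together with Theorem 2, used when $\varepsilon\ge N^{-1/2}$, this gives the upper bounds. Theorems 3 and 4 give the lower bounds, except for randomized algorithms with $\varepsilon>1/(78\sqrt{\ln n})$. In that range it suffices to prove a bound of order $n$.

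Give $n$ free products cost 2 on link 2, and independent constant costs on link 1, equal to 1 or 3 with equal probability. After $n/4$ evaluations, at least $3n/4$ products remain unseen. Their excess costs are conditionally independent, lie in $[0,1]$, and have mean $1/2$. The total excess is thus at least $n/4$ with probability $1-o(1)$, whereas $F^*\le2n$. ∎

## 7.0 Conclusions

The quadratic cost of numerical differentiation in the multiproduct model cannot be avoided by any deterministic method, even under the locality assumptions of Guélat et al. Randomization removes it when the costs are monotone, and then no locality assumption is needed. For affine costs with convex total cost, polynomially many routes and a polynomially bounded starting ratio, the number of evaluations is determined up to logarithms.

The results are asymptotic and assume exact evaluations or probes. The constants in Algorithm B are large, no computational tests were made, and no gain is claimed for an application with six products. We have not determined whether the factor $\Lambda$ in Theorem 2 is necessary on networks with exponentially many routes.
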